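\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, dsfont}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bs}{\bar{s}}
\newcommand{\tm}{\tilde{\mu}}

\title{\LARGE \bf
A Short Proof of the Equilibrium Reaching Theorem\\ for an Octopus Arm under Sensory Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the reaching theorem of Wang, Halder,
Gribkova, Gillette, Gazzola and Mehta for a planar, inextensible octopus arm
and a stationary target. The theorem says that, at equilibrium and for large
feedback gain, the arm comes arbitrarily close to a target within its length
and points arbitrarily accurately at a more distant one. Both assertions
follow from one integration, because the distance to the target is concave
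along the actuated part of the arm as long as it exceeds the reciprocal of the
gain. The errors are bounded explicitly and are at most of order one over the
gain. The result covers every equilibrium with an actuated part, provided that
the target is not directly behind the base, and such equilibria are shown to
exist for large gain. Both restrictions are implicit in the original proof,
and neither can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

How an octopus steers a flexible arm with local sensory information is a
question of interest in both biology and soft robotics. Wang et
al.~\cite{wang2022} proposed a feedback law in which each cross section, from
the base to the point nearest the target, applies a couple proportional to the
sine of the target's bearing. Their reaching theorem
\cite[Sec.~IV-A]{wang2022} describes the equilibrium at high gain: the arm
reaches a target within its length and points at one beyond it. Subsequent
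papers add models of the peripheral nervous system and of sensing
\cite{wang2022neuro, wang2024neural}.

The proof in~\cite{wang2022} cuts the arm into three pieces by means of two
auxiliary radii. It compares the slope of the distance with a hyperbolic
tangent, integrates this comparison, studies the resulting expression as the
gain grows, and combines three thresholds on the gain. We show that none of
these steps is needed. Our comparison is with that proof; the full texts of
\cite{wang2022neuro, wang2024neural} were not available to us.

\subsection{Background from planar pursuit}

\noindent
{\bf 1) The arm as a pursuit path:} With arc-length read as time, the actuated
part of an equilibrium is the path of a unit-speed pursuer under the motion
camouflage law of Justh and Krishnaprasad~\cite{justh2006}. This observation is
made in~\cite{wang2022}.

\smallskip\noindent
{\bf 2) Monotonicity outside a disc:} For a stationary target, the rate of
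change of the distance is nonincreasing outside a disc that shrinks as the gain
grows. This fact and the hyperbolic tangent comparison go back to
\cite{justh2006}, which is the closest precursor of the proof
in~\cite{wang2022}. We keep the monotonicity and rederive it in one line.

\subsection{Contributions}

\noindent
1) Reaching and pointing are deduced from a single two-sided estimate
(Lemma~\ref{lem:key}), which is obtained without solving a differential
equation. The estimate is applied once, to the whole arm, with the
\emph{actual} closest distance as the radius of the disc. This is what removes
the auxiliary parameters.

\smallskip\noindent
2) Explicit error bounds are obtained for every equilibrium with an actuated
part, when the target is not directly behind the base
(Proposition~\ref{prop:reach}).

\smallskip\noindent
3) For the same targets and large gain, such an equilibrium is shown to exist
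(Proposition~\ref{prop:exist}). This supplements the original argument, which
takes the closest point as given. The excluded cases are shown to be true
exceptions.

\smallskip
Only equilibria are studied. The dynamic stability statement in
\cite[Sec.~IV-B]{wang2022} is a separate result, which is neither used nor
reproved here.

Sec.~\ref{sec:model} recalls the arm model and Sec.~\ref{sec:control} the
feedback law. The results are stated and discussed in Sec.~\ref{sec:analysis},
and Sec.~\ref{sec:conclusion} concludes. The Appendix contains complete proofs.

\section{Mathematical Model of the Arm}\label{sec:model}

Following~\cite{wang2022}, the arm is a planar, inextensible and unshearable
rod of length $L_0>0$, clamped at its base. Its centerline $\mathbf{r}(s)$ and
its Lipschitz tangent angle $\theta(s)$, $s\in[0,L_0]$, satisfy
\begin{equation}\label{eq:kin}
\mathbf{r}_s=\mathbf{a}:=(\cos\theta,\sin\theta),\qquad
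\mathbf{r}(0)=0,\quad\theta(0)=0,
\end{equation}
where the subscript denotes a derivative. The curvature is $\kappa=\theta_s$.
At rest, the elastic couple balances the muscle couple $u$:
\begin{equation}\label{eq:balance}
EI(s)\,\kappa(s)+u(s)=0,
\end{equation}
where $EI(s)>0$ is the bending stiffness.

\section{Sensorimotor Control}\label{sec:control}

\subsection{Distance and bearing}

Fix a target $\mathbf{r}^{\text{target}}\neq0$. The distance $\rho$ and,
wherever $\rho>0$, the bearing $\alpha$ are defined by
\[
\mathbf{r}^{\text{target}}-\mathbf{r}
=\rho\,\big(\cos(\theta+\alpha),\,\sin(\theta+\alpha)\big).
\]
Differentiating, and taking components along and across the line of sight,
gives
\begin{equation}\label{eq:polar}
\rho_s=-\cos\alpha,\qquad \alpha_s=-\kappa+\frac{\sin\alpha}{\rho}.
\end{equation}
Write $\rho_0=\rho(0)$ and $\alpha_0=\alpha(0)\in(-\pi,\pi]$. The target is
directly behind the base when $\alpha_0=\pi$. For all other targets, set
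\[
K:=\frac{1-\cos\alpha_0}{1+\cos\alpha_0}\in[0,\infty).
\]

\subsection{The feedback law and its equilibria}

Let $\bs$ be a point at which $\rho$ attains its minimum on $[0,L_0]$; ties may
be broken in any way. For a gain $\tm>0$, the law of~\cite{wang2022} is
$u=-\tm\,EI\,\mathds{1}\{s\le\bs\}\sin\alpha$. In view of~\eqref{eq:balance},
an \emph{equilibrium} is a configuration~\eqref{eq:kin}, together with a
closest point $\bs$, such that
\begin{equation}\label{eq:equil}
\kappa=\tm\,\mathds{1}\{s\le\bs\}\sin\alpha\qquad\text{almost everywhere.}
\end{equation}
We call it \emph{active} if $\bs>0$, that is, if it has an actuated part.

If the arm misses the target, then $\rho$ is $C^1$ on $[0,L_0]$. It is also
smooth on $[0,\bs]$, where \eqref{eq:kin} and \eqref{eq:equil} form a smooth
ordinary differential equation. Derivatives at endpoints are one-sided.

\section{Analysis}\label{sec:analysis}

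\subsection{Concavity of the distance}

On an arc where $\kappa=\tm\sin\alpha$ and $\rho>0$, equations~\eqref{eq:polar}
give $\rho_{ss}=\alpha_s\sin\alpha=-(\tm-1/\rho)\sin^2\alpha$, or
\begin{equation}\label{eq:concave}
-\rho_{ss}=\Big(\tm-\frac1\rho\Big)(1-\rho_s)(1+\rho_s).
\end{equation}
Thus $\rho$ is concave while $\rho>1/\tm$. The last factor integrates to
$\ell+\rho(\ell)-\rho_0$ over $[0,\ell]$. This is the length that the arc has
used without getting closer to the target, and it controls both reaching and
pointing.

\medskip
\begin{lemma}\label{lem:key}
Let $\alpha_0\ne\pi$. If $\kappa=\tm\sin\alpha$ and $\rho\ge d>1/\tm$ on
$[0,\ell]$, where $\ell>0$, then
\begin{equation}\label{eq:key}
\ell\,\big(1-\cos\alpha(\ell)\big)\;\le\;\ell+\rho(\ell)-\rho_0
\;\le\;\frac{K}{\tm-1/d}.
\end{equation}
\end{lemma}
\smallskip
See Appendix~\ref{app:key} for the proof.

\subsection{Reaching and pointing}

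\begin{proposition}\label{prop:reach}
Let $\alpha_0\neq\pi$. Every active equilibrium has the following properties.

(i) If $\rho_0\le L_0$, then
\[
\rho(\bs)\le\frac{1+K}{\tm}.
\]

(ii) If $\delta:=\rho_0-L_0>0$ and $\tm>1/\delta$, then $\bs=L_0$ and
\[
1-\cos\alpha(L_0)\le\frac{K}{L_0\,(\tm-1/\delta)}.
\]
\end{proposition}

\medskip
\begin{proposition}\label{prop:exist}
If $\alpha_0\ne\pi$ and $\tm>1/\rho_0+K/L_0$, an active equilibrium exists.
\end{proposition}

\smallskip
The proofs are in Appendices~\ref{app:reach} and~\ref{app:exist}. The reaching
theorem of~\cite{wang2022} follows at once. Given $\alpha_0\ne\pi$ and
$\epsilon>0$, active equilibria exist for all large $\tm$, and each of them
satisfies
\begin{align*}
\rho(\bs)&\le\epsilon
 &&\text{if }\rho_0\le L_0,\ \ \tm\ge\frac{1+K}{\epsilon},\\
\cos\alpha(L_0)&\ge1-\epsilon
 &&\text{if }\rho_0>L_0,\ \ \tm>\frac1\delta+\frac{K}{\epsilon L_0}.
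\end{align*}
In physical terms, the arm reaches the target in the first case and points at
it in the second. The borderline case $\rho_0=L_0$ needs no special treatment.

\smallskip
\begin{remark}
\textit{A smaller constant:} The proof of Lemma~\ref{lem:key} bounds the factor
$1-\rho_s$ in~\eqref{eq:concave} by its initial value. Dividing by it instead
replaces $K$ with $\ln(1+K)$ in~\eqref{eq:key}, and hence in both propositions.
This amounts to using $-\ln(1+\cos\alpha)$ as a Lyapunov function. Functions of
that form are familiar from steering control~\cite{justh2004}.
\end{remark}

\subsection{Special case: the straight arm}\label{sec:straight}

The two restrictions in Proposition~\ref{prop:reach} exclude only the
unactuated straight arm, for which the conclusions fail.

An equilibrium with $\bs=0$ is straight, so that
\[
\rho(s)^2=\rho_0^2-2\rho_0s\cos\alpha_0+s^2 .
\]
The base is a closest point of this configuration exactly when
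$\cos\alpha_0\le0$. Hence \emph{every} equilibrium is active when
$\cos\alpha_0>0$. When $\cos\alpha_0\le0$, the straight arm is an equilibrium
at every gain. It has $\rho(\bs)=\rho_0$ and $\cos\alpha(L_0)<0$, so it neither
reaches nor points.

If $\alpha_0=\pi$, there is no other equilibrium. Indeed, uniqueness for
\eqref{eq:polar} with $\kappa=\tm\sin\alpha$ gives $\alpha\equiv\pi$ and
$\rho=\rho_0+s$ on $[0,\bs]$, which forces $\bs=0$.

\smallskip
\begin{remark}
The statement in~\cite{wang2022} does not list these exceptions, but its proof
excludes them. It applies the full gain on an initial arc, and it needs a
finite gain threshold built from $\tanh^{-1}(-\cos\alpha_0)$, which is
$+\infty$ at $\alpha_0=\pi$. The condition $\alpha_0\ne\pi$ corresponds to
hypothesis (A3) of~\cite{justh2006}. Nothing valid in the original statement is
therefore lost.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

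The reaching theorem of~\cite{wang2022} has been reduced to the concavity of
the distance and one integration. For a target that is not directly behind the
base, the argument applies to every active equilibrium and bounds the reaching
and pointing errors by $O(1/\tm)$.

For $\pi/2\le|\alpha_0|<\pi$ and large gain, an active equilibrium coexists
with the straight one. It would be of interest to determine which of them a
moving arm selects, and to extend~\eqref{eq:key} to extensible arms.

\begin{thebibliography}{9}

\bibitem{wang2022}
T.~Wang, U.~Halder, E.~Gribkova, R.~Gillette, M.~Gazzola, and P.~G. Mehta,
``A sensory feedback control law for octopus arm movements,''
arXiv:2204.00717, 2022.

\bibitem{wang2022neuro}
T.~Wang \emph{et al.}, ``Modeling the neuromuscular control system of an
octopus arm,'' arXiv:2211.06767, 2022.

\bibitem{wang2024neural}
T.~Wang \emph{et al.}, ``Neural models and algorithms for sensorimotor control
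of an octopus arm,'' arXiv:2402.01074, 2024.

\bibitem{justh2006}
E.~W. Justh and P.~S. Krishnaprasad, ``Steering laws for motion camouflage,''
\emph{Proc. R. Soc. A}, vol.~462, 2006; arXiv:math/0508023.

\bibitem{justh2004}
E.~W. Justh and P.~S. Krishnaprasad, ``Equilibria and steering laws for planar
formations,'' \emph{Systems \& Control Letters}, pp.~25--38, 2004.

\end{thebibliography}

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

By~\eqref{eq:concave}, $\rho_s=-\cos\alpha$ is nonincreasing on $[0,\ell]$.
Hence $1+\rho_s\ge1-\cos\alpha(\ell)$ and $1-\rho_s\ge1+\cos\alpha_0>0$.
Using~\eqref{eq:concave} again, with $\rho\ge d$,
\[
1-\cos\alpha(\ell)\;\le\;1+\rho_s\;\le\;
\frac{-\rho_{ss}}{(\tm-1/d)(1+\cos\alpha_0)} .
\]
Integration over $[0,\ell]$ gives~\eqref{eq:key}, because
\[
\int_0^\ell(-\rho_{ss})\ud s=\cos\alpha(\ell)-\cos\alpha_0\le1-\cos\alpha_0 .
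\]
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:reach}}\label{app:reach}

Let $d=\rho(\bs)=\min\rho$. We may assume $d>1/\tm$: in (i) the claim is
otherwise immediate, and in (ii) the triangle inequality gives
$d\ge\delta>1/\tm$.

If $0<\bs<L_0$, then $\rho_s(\bs)=0$, and \eqref{eq:concave} gives
$\rho_{ss}(\bs^-)=-(\tm-1/d)<0$. Points just before $\bs$ would then be closer
to the target, which is impossible. So $\bs=L_0$, and Lemma~\ref{lem:key}
applies to the whole arm:
\[
L_0\big(1-\cos\alpha(L_0)\big)\;\le\;L_0+d-\rho_0\;\le\;\frac{K}{\tm-1/d}.
\]

(i) The middle term is at least $d$, so $\tm d-1\le K$.

(ii) Compare the outer terms and use $d\ge\delta$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Solve~\eqref{eq:kin} with $\theta_s=\tm\sin\alpha$. The right-hand side is
bounded, and it is smooth away from the target. The solution therefore extends,
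as a $C^1$ curve, either to $s=L_0$ or to a first point where it meets the
target. Let $\bs$ minimize $\rho$ on this curve.

If $\bs=0$, the curve has length $L_0$ and $\rho\ge\rho_0>1/\tm$ along it.
Lemma~\ref{lem:key}, with $\ell=L_0$ and $d=\rho_0$, then gives
$L_0\le K/(\tm-1/\rho_0)$, contrary to the hypothesis. So $\bs>0$.

If $\bs=L_0$, the curve is an active equilibrium. Otherwise
$(\mathbf{r}^{\text{target}}-\mathbf{r}(\bs))\cdot\mathbf{a}(\bs)=0$, since
$\bs$ is either a point of contact with the target or an interior minimum of
$\rho$. Keep the curve on $[0,\bs]$ and continue it along its tangent line up
to $s=L_0$. On the new part, $\kappa=0$ and
$\rho(s)^2=\rho(\bs)^2+(s-\bs)^2$. Thus $\bs$ is still a closest point, and
\eqref{eq:equil} holds. \hfill$\blacksquare$

\end{document}
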